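\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}
\title{Optimal noise thresholds for tests of latent common ancestors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sufficiently strong correlations among $M$ observed variables prove that all of them have a common ancestor. We determine how much noise such an inference can tolerate. Our test case is the family of distributions on which Kela et al.\ compared their semidefinite test with entropic tests: $M$ copies of a uniform letter from an alphabet of size $D$, each replaced by noise with probability $p$. We show that the true transition point $p^*$ satisfies $-M\ln(1-p^*)\sim \ln D/(M-1)+\ln\ln D$ as $D\to\infty$, uniformly in $M\geq3$. For fixed $M$ we obtain $1-p^*\sim D^{-1/(M(M-1))}$, which is $D^{-1/6}$ for the triangle. The proofs combine a new inequality with exact causal models, and the models apply to every distribution with uniform marginals. It follows that on this family the semidefinite test is optimal up to a constant factor for bounded alphabets. For large alphabets, every test based on bipartite marginals or on linear entropy inequalities remains far from optimal.
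\end{abstract}

\maketitle

\section{Introduction}

A causal hypothesis with latent variables can be refuted by showing that the observed distribution is not a marginal of any model on the corresponding directed acyclic graph (DAG). The set of such marginals is complicated, so one usually works with necessary conditions. These include entropy inequalities \cite{Steudel,Fritz,Chaves,Weilenmann}, Finner's generalization of H\"older's inequality \cite{Finner,Renou}, and the inflation hierarchy \cite{Wolfe,Navascues}. Kela, von Prillwitz, {\AA}berg, Chaves and Gross \cite{Kela} found a particularly tractable condition: the covariance matrix of the observables must split into positive semidefinite components whose supports are dictated by the latent variables. This semidefinite test has since been extended to quantum and more general sources \cite{Aberg,Beigi}, and evaluated analytically for symmetric networks \cite{Kraft}.

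To judge how far such a test can be improved, one has to know which distributions really are compatible with the hypothesis. In \cite{Kela} the tests are compared on a family $\tilde P^{M:D}_p$ of noisy perfect correlations, which becomes compatible at some noise level $p^*$. For the triangular DAG the semidefinite test rejects precisely when $p<1-1/\sqrt2$, whatever the alphabet size $D$, and the entropic tests considered there overtake it at $D=32$. The value of $p^*$ itself was left undetermined.

Later work on explicit models has concentrated on the triangle. The binary case is treated in \cite{Gisin,daSilva}. B\"aumer et al.\ \cite{Baumer} studied distributions that, like $\tilde P^{3:D}_p$, are invariant under permutations of the parties and under joint permutations of the letters. They constructed models in which all three parties agree with probability $1/D$, and their numerical searches for $D\leq6$ suggested that this is close to optimal. Finner's inequality allows $D^{-1/2}$. That inequality is known to be tight for a single prescribed outcome \cite{Renou}, but this says little about the possibility of reproducing an entire distribution.

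\subsection{Main assumptions and results}

We consider the hypothesis that $M\geq3$ observables have no common ancestor \cite{Steudel}. For $M=3$ this is the triangular scenario. Latent variables are classical and may take arbitrarily many values. Our main result is that, for this hypothesis, the transition point of $\tilde P^{M:D}_p$ obeys
\begin{equation}
\label{main1}
M\ln\frac1{1-p^*}=\big(1+o(1)\big)\Big(\frac{\ln D}{M-1}+\ln\ln D\Big)\qquad(D\to\infty,\ \text{uniformly in }M).
\end{equation}
This follows from explicit bounds that hold for all $M$ and $D$. The first term is the lower bound provided by Finner's inequality. The second term dominates when there are many observables, and comes from a new inequality. For fixed $M$ we prove the finer statement
\begin{equation}
\label{main2}
1-p^*=\big(1-o(1)\big)D^{-1/(M(M-1))}.
\end{equation}
In particular, the largest agreement probability in the setting of \cite{Baumer} is asymptotic to $D^{-1/2}$.

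The upper bounds on $p^*$ are proved by causal models that reproduce the distribution exactly, so they limit every possible test. They remain valid if the perfect correlations are replaced by any distribution with uniform marginals. Within this class, perfect correlations are thus asymptotically the most robust evidence for a common ancestor.

We also determine how far one can get with the restricted kinds of data used in \cite{Kela}. Table \ref{Tab} summarizes the outcome.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcc}
Test & $M=3$ & $M\geq4$\\
\hline
Semidefinite test \cite{Kela,Kraft} & $1-1/\sqrt2$ & $1-\sqrt{1-1/(M-1)}$\\
Best test on bipartite marginals & $1-1/\sqrt3$ & $1-\sqrt{1-2/M}$\\
All linear entropy inequalities & at most $0.7$ & at most $\big(1+\binom{M-2}{2}^{1/2}\big)^{-1}$\\
Best possible test & $1-(1-o(1))D^{-1/6}$ & $1-(1-o(1))D^{-1/(M(M-1))}$
\end{tabular}
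\end{ruledtabular}
\caption{\label{Tab}{\bf Transition points.} The noise level $p$ up to which $\tilde P^{M:D}_p$ is rejected, for fixed $M$ and $D\to\infty$.}
\end{table}

\subsection{Structure of the paper}

Section \ref{SecSetting} fixes the setting, and section \ref{SecInequality} proves the new inequality. Section \ref{SecMixing} develops tools for modifying a causal model. These are applied to a model based on random vetoes in section \ref{SecVetoes}, and to one based on finite projective spaces in section \ref{SecHyperplanes}. Section \ref{SecTransition} deduces (\ref{main1}) and (\ref{main2}). Section \ref{SecComparison} establishes the remaining rows of table \ref{Tab}, and section \ref{SecOutlook} lists open questions.

\section{\label{SecSetting}Causal models without a common ancestor}

Let $B_M$ be the bipartite DAG with observables $O_1,\ldots,O_M$ and independent latent variables $L_1,\ldots,L_M$, in which the parents of $O_m$ are all $L_n$ with $n\neq m$. A distribution is \emph{compatible} if it arises from a model on $B_M$. Local randomness can be stored in a parent, so we may take each $O_m$ to be a function of its parents.

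This covers every DAG, bipartite or not, in which no vertex is an ancestor of all observables (counting a vertex as its own ancestor). Indeed, write each vertex as a function of its parents and an independent noise variable, and store that noise in some $L_m$ such that the vertex is not an ancestor of $O_m$.

The observables take values in $[D]:=\{1,\ldots,D\}$ with $D\geq2$. We write $U$ for the uniform distribution on $[D]^M$, and $\Delta$ for the uniform distribution on the tuples $(x,\ldots,x)$. For a measure $\mu$ on $[D]^M$ and a set $N\subseteq[M]$, let $\mu^N$ be the measure obtained by replacing the coordinates in $N$ with independent uniform letters. Local noise of strength $p<1$ turns a distribution $P$ into
\begin{equation}
\label{Noise}
P_p:=v^M\sum_{N\subseteq[M]}\omega^{|N|}P^N,\qquad v:=1-p,\qquad\omega:=\frac pv.
\end{equation}
The family of \cite{Kela} is $\tilde P^{M:D}_p=\Delta_p$. Further noise can be added locally, so compatibility of $P_p$ persists when $p$ increases. We let $p^*$ be the infimum of the $p$ for which $\Delta_p$ is compatible, and put
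\begin{equation}
\label{Parameters}
\lambda^*:=M\ln\frac1{1-p^*},\qquad q:=D^{1/(M-1)},\qquad\kappa:=(M-1)(q-1).
\end{equation}
Note that $\ln D\leq\kappa\leq D-1$.

For $B_M$, Finner's inequality \cite{Finner} states that $\Pr(O_1=x_1,\ldots,O_M=x_M)\leq\prod_m\Pr(O_m=x_m)^{1/(M-1)}$. Since $\Delta_p(x,\ldots,x)\geq v^M/D$, compatibility of $\Delta_p$ requires
\begin{equation}
\label{FinnerBound}
v^Mq\leq1.
\end{equation}

\section{\label{SecInequality}An inequality for unanimous outcomes}

The semidefinite test is derived by revealing the latent variables one at a time and summing the covariances of the increments. We use the same sequence of conditional expectations, but consider ratios of successive terms. The conclusion is that frequent unanimity on a highly random value forces many disagreements in the remaining cases.

\begin{Proposition}
\label{PropInequality}
Let $O_1,\ldots,O_M$ have a compatible distribution on a finite alphabet, and let $\pi:=\max_x\Pr(O_M=x)$. Then
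\begin{equation}
\label{Unanimity}
(M-1)\big(\pi^{-1/(M-1)}-1\big)\Pr(O_1=\cdots=O_M)\leq2\sum_{n=1}^{M-1}\Pr(O_n\neq O_M).
\end{equation}
\end{Proposition}

\begin{proof}
Fix a letter $x$ with $\Pr(O_M=x)>0$, and let $Y_m$ be the indicator of $O_m=x$. Define
\begin{equation*}
g_n:=E(Y_M|L_1,\ldots,L_n),\qquad r_n:=g_n/g_{n-1},
\end{equation*}
with $r_n:=1$ if $g_{n-1}=0$. Almost surely $g_n=r_ng_{n-1}$ and $E(r_n|L_1,\ldots,L_{n-1})=1$. Moreover $g_0\leq\pi$, and $g_{M-1}=Y_M$ because $O_M$ does not depend on $L_M$. On the event $Y_M=1$ we thus have $r_1\cdots r_{M-1}\geq1/\pi$. Writing $t_+:=\max(t,0)$, the inequality between the arithmetic and geometric means gives on this event
\begin{equation*}
\sum_{n=1}^{M-1}(r_n-1)_+\geq(M-1)\big(\pi^{-1/(M-1)}-1\big).
\end{equation*}
We multiply by $Y_1\cdots Y_M$, take expectations, and retain only the factor $Y_n$ in the $n$th term:
\begin{equation}
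\label{PerLetter}
(M-1)\big(\pi^{-1/(M-1)}-1\big)E(Y_1\cdots Y_M)\leq\sum_{n=1}^{M-1}E\big(Y_n(r_n-1)_+\big).
\end{equation}

Fix $n$ and put $b:=E(Y_n|L_1,\ldots,L_n)$, so that the $n$th term equals $E\big(b(r_n-1)_+\big)$. The latent variables are independent and $O_n$ does not depend on $L_n$, so $b$ is a function of $L_1,\ldots,L_{n-1}$. Condition on these variables, which fixes both $b$ and $g_{n-1}$. If $b\leq g_{n-1}$, then $br_n\leq g_n$, and hence
\begin{equation*}
b(r_n-1)_+\leq(g_n-b)_+.
\end{equation*}
If $b>g_{n-1}$, then $br_n\geq g_n$, and hence
\begin{equation*}
b(1-r_n)_+\leq(b-g_n)_+.
\end{equation*}
The left-hand sides of these two inequalities have the same conditional expectation, since $r_n$ has conditional mean $1$. In both cases that expectation is therefore at most the one of $|b-g_n|$. By Jensen's inequality,
\begin{equation*}
E\big(Y_n(r_n-1)_+\big)\leq E|b-g_n|\leq E|Y_n-Y_M|.
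\end{equation*}
Insert this into (\ref{PerLetter}) and sum over $x$. The sum of $E|Y_n-Y_M|$ over all letters is $2\Pr(O_n\neq O_M)$, which proves (\ref{Unanimity}).
\end{proof}

The constant $2$ cannot be replaced by a number below $1$. To see this, let the $L_n$ be uniform in $\mathbb Z_k$, and let $O_m$ be the unique vector in $\mathbb Z_k^M$ with sum zero whose $n$th entry is $L_n$ for all $n\neq m$. Then $\pi=k^{-(M-1)}$. The outputs coincide with probability $1/k$, and are pairwise different otherwise.

\section{\label{SecMixing}Mixing models without shared randomness}

The compatible set is not convex, since no random choice is visible to all observables. Certain mixtures can nevertheless be realized by attaching flags to the latent variables. Flags have been used for the triangle in \cite{Renou,Baumer}. Here we need versions whose side effects can be controlled for arbitrarily large $M$.

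\subsection{One and two flags}

It is convenient to work with unnormalized nonnegative measures. We write $|\mu|$ for the total mass, and call $\mu$ compatible if it is a nonnegative multiple of a compatible distribution. We call $\mu$ \emph{balanced} if each single-variable marginal is proportional to the uniform distribution. A balanced measure is \emph{$(i,j)$-uniform} if the same is true of its marginal on the pair of coordinates $i\neq j$.

Let $\mathcal K$ be the convex cone generated by the measures $\rho^{\{m\}}$ with $\rho$ balanced and $m\in[M]$. In other words, the generators are the balanced measures in which some coordinate is independent of the others. If $P$ is balanced, then $P^N\in\mathcal K$ for all $N\neq\emptyset$.

In the next two proofs the `old model' is a model for $\mu/|\mu|$, or for $U$ if $\mu=0$. All added random variables are independent of it and of each other.

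\begin{Lemma}
\label{LemOne}
If $\mu$ is balanced and compatible, then so is $\mu+\nu$ for every $\nu\in\mathcal K$. In particular, every element of $\mathcal K$ is compatible.
\end{Lemma}

\begin{proof}
By induction it suffices to treat $\nu=\rho^{\{m\}}\neq0$. Add to $L_m$ a sample from $\rho/|\rho|$, and a flag that is raised with probability $|\rho|/(|\mu|+|\rho|)$. An observable that sees a raised flag outputs its coordinate of the sample, and otherwise follows the old model. The observable $O_m$ never sees the flag, so its output is uniform and independent of both flag and sample. The resulting distribution is proportional to $\mu+\rho^{\{m\}}$.
\end{proof}

\begin{Lemma}
\label{LemTwo}
Let $\mu$ be balanced and compatible, let $\eta$ be $(i,j)$-uniform, and let $Q$ be a balanced distribution. Then
\begin{equation*}
\mu+\eta+\sqrt{|\mu||\eta|}\,\big(Q^{\{i\}}+Q^{\{j\}}\big)
\end{equation*}
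is balanced and compatible, and has mass $\big(\sqrt{|\mu|}+\sqrt{|\eta|}\big)^2$.
\end{Lemma}

\begin{proof}
We may assume $\eta\neq0$. Add to each of $L_i$ and $L_j$ a sample from $Q$, and a flag that is raised with probability $\epsilon:=\sqrt{|\eta|}/(\sqrt{|\mu|}+\sqrt{|\eta|})$. An observable that sees no raised flag follows the old model. One that sees exactly one raised flag outputs its coordinate of the accompanying sample.

If both flags are raised, then $O_i$ and $O_j$ read different samples and are thus independent and uniform. All other observables see both flags and know the values of $O_i$ and $O_j$. Using further randomness in $L_i$, they jointly draw their outputs from $\eta$ conditioned on these values. This case has probability $\epsilon^2$ and yields $\eta/|\eta|$.

If only the flag of $L_i$ is raised, the distribution is $Q^{\{i\}}$, as in Lemma \ref{LemOne}, and likewise for $j$. These cases have probability $\epsilon(1-\epsilon)$ each. With probability $(1-\epsilon)^2$ everyone follows the old model. The four weights are in the claimed proportion.
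\end{proof}

By (\ref{Noise}) and Lemma \ref{LemOne}, a noisy balanced distribution $P_p$ is compatible as soon as we find a compatible measure
\begin{equation}
\label{Goal}
\tau P+\sum_{N\neq\emptyset}a_NP^N\qquad\text{with}\qquad\tau>0,\quad0\leq a_N\leq\tau\omega^{|N|}.
\end{equation}
Both of our constructions aim at this criterion.

\subsection{\label{SecDecoding}Decoding of labels}

Let $P$ be a balanced distribution and let $K\geq D$. In our models an observable first obtains a label $x\in[K]$, and then \emph{decodes} it into an output. For each $x\leq D$, store in $L_1$ an independent sample $\xi^x$ from $P$ conditioned on the first coordinate being $x$. The observable $O_m$ decodes $x$ by outputting $\xi^x_m$. This is possible also for $O_1$, since $\xi^x_1=x$. A label $x>D$ is decoded by outputting a fresh uniform letter.

Let $W_m$ be the resulting channel from labels to outputs of $O_m$. Since $P$ is balanced, $W_m$ maps the uniform distribution on $[K]$ to the uniform distribution on $[D]$. Observables that decode pairwise different labels apply their channels independently. If instead all observables outside a set $N$ decode the same uniform label, and those in $N$ output independent uniform letters, then the distribution is
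\begin{equation}
\label{SameLabel}
\frac DKP^N+\Big(1-\frac DK\Big)U.
\end{equation}

For $S\subseteq[M]$ and $F\subseteq[K]^S$, let $W(F)$ be the image under $\bigotimes_{m\in S}W_m$ of the measure that gives weight $K^{-|S|}$ to each tuple in $F$. Thus $W([K]^S)$ is the uniform distribution on $[D]^S$. Some tuples of labels never occur in our models, and the following lemma will help to supply them.

\begin{Lemma}
\label{LemHoles}
Suppose that $F\subseteq[K]^M$ contains all tuples with $x_1=x_2$, and is invariant under a doubly transitive group of permutations of the labels. Then $W(F)$ is the sum of a $(1,2)$-uniform measure and an element of $\mathcal K$.
\end{Lemma}

\begin{proof}
Given $x_1\neq x_2$, the probability that a uniform tuple lies in $F$ is a constant $b\leq1$, by double transitivity. Let $F_0$ be the set of tuples with $x_1=x_2$. The measure $K^{-M}\big(1_F-(1-b)1_{F_0}\big)$ is nonnegative. Its marginal on $(x_1,x_2)$ is constant, and so are its single-variable marginals, by transitivity. Its image $W(F)-(1-b)W(F_0)$ is therefore $(1,2)$-uniform. Finally, $W(F_0)$ is balanced and its third coordinate is independent of the others, so $W(F_0)\in\mathcal K$.
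\end{proof}

\section{\label{SecVetoes}Realizing noisy distributions by random vetoes}

We now prove a converse to Proposition \ref{PropInequality} that holds for all $M$ and $D$. Each latent variable vetoes a random set of labels, and the observables look for a label that survives. They succeed unanimously with probability at least of order $1/\kappa$. When they fail, only a bounded expected number of them deviate from a common background model. Observables with different views use independent copies of that model, so the deviations look almost like local noise. The following lemma fixes the rate of vetoes.

\begin{Lemma}
\label{LemRate}
There is a $u>0$ such that $y:=1+Mu$ satisfies $(1+u)^M=Dy$ and $y\leq7.5\,\kappa$.
\end{Lemma}

\begin{proof}
Put $n:=M-1\geq2$, $\delta:=1-1/q$ and $u_0:=4(q-1)$, so that $1+u_0=q(1+3\delta)$. From $1-n\delta\leq(1-\delta)^n=1/D$ we get $n\delta\geq1/2$, and thus $\frac92(n-1)\delta\geq1$. Consequently
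\begin{equation*}
(1+u_0)^n\geq D\Big(1+3n\delta+\frac92n(n-1)\delta^2\Big)\geq D(1+4n\delta)\geq D\Big(1+\frac{nu_0}{1+u_0}\Big)=D\,\frac{1+Mu_0}{1+u_0}.
\end{equation*}
The function $(1+u)^M/(1+Mu)$ equals $1$ at $u=0$, so it takes the value $D$ at some $u\in(0,u_0]$. Then $y\leq1+4M(q-1)\leq1+6\kappa\leq7.5\,\kappa$, since $\kappa\geq\ln2$.
\end{proof}

\begin{Proposition}
\label{PropVetoes}
Let $M\geq3$ and $D\geq2$. If $(1-p)^M\kappa\leq1/5000$, then $P_p$ is compatible for every balanced distribution $P$ on $[D]^M$.
\end{Proposition}

\begin{proof}
We may assume $p<1$. Take $u$ and $y$ from Lemma \ref{LemRate}, so that
\begin{equation}
\label{Assumption}
v^{-M}\geq660\,y.
\end{equation}
Define $\sigma$ by $(1+\sigma)(1+1/M)=1+\omega=1/v$. By (\ref{Assumption}),
\begin{equation}
\label{zBound}
z:=(1+\sigma)^M-1\geq\frac{v^{-M}}e-1\geq\frac{v^{-M}}{2e}.
\end{equation}
In particular $\sigma>0$. The background distribution
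\begin{equation}
\label{Background}
Q:=\frac1z\sum_{N\neq\emptyset}\sigma^{|N|}P^N
\end{equation}
belongs to $\mathcal K$, and is compatible by Lemma \ref{LemOne}.

\emph{The model.} We use the decoding of section \ref{SecDecoding} with $K=D$. Each latent variable vetoes each label independently with probability $u/(1+u)$. The \emph{list} of $O_m$ is the set of labels that none of its parents has vetoed. For every subset of $[D]$ whose size is not $1$, the latent variables also carry an independent copy of a model for $Q$. If the list of $O_m$ consists of a single label, then $O_m$ decodes it. Otherwise $O_m$ follows the copy indexed by its list. Let $R$ be the resulting distribution. It is compatible by construction, and balanced because the vetoes treat all labels alike.

\emph{The distribution of the model.} Let $Z_0$ be the set of labels without any veto, and $Z_m$ the set of labels vetoed by $L_m$ alone. These sets are disjoint, and the list of $O_m$ is $Z_0\cup Z_m$. Independently of the other labels, a given label lies in $Z_0$ with probability $1/(Dy)$, in each $Z_m$ with probability $u/(Dy)\leq1/(DM)$, and in none of these sets with probability $1-1/D$. The upper bounds below are union bounds over choices of distinct labels in the sets concerned.

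Let $A:=\{m:Z_m\neq\emptyset\}$. The observables outside $A$ all have the list $Z_0$. The lists of those in $A$ differ from $Z_0$ and from each other. For a given value of $A$ there are three cases.

(i) If $|Z_0|=1$, the observables outside $A$ decode the same uniform label, while those in $A$ use different copies of the background. The conditional distribution is $P^A$, and the probability is at most $y^{-1}M^{-|A|}$. For $A=\emptyset$ the probability equals
\begin{equation}
\label{tauBound}
\tau:=\frac1y\Big(1-\frac1D\Big)^{D-1}\geq\frac1{ey}.
\end{equation}

(ii) If $|Z_0|\geq2$, the conditional distribution is $Q^A$, and the probability is at most $M^{-|A|}$.

(iii) If $Z_0=\emptyset$, let $S:=\{m\in A:|Z_m|=1\}$. The observables in $S$ decode pairwise different labels. For given $A$ and $S$, all tuples of different labels have the same probability, which we write as $w_{A,S}D^{-|S|}$ (with $w_{A,S}:=0$ if $|S|>D$). Since $|Z_m|\geq2$ for $m\in A\setminus S$,
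\begin{equation}
\label{wBound}
w_{A,S}\leq M^{-|S|-2|A\setminus S|},\qquad\sum_{S\subseteq A}w_{A,S}\leq M^{-|A|}\Big(1+\frac1M\Big)^{|A|}\leq eM^{-|A|}.
\end{equation}
Let $F_S\subseteq[D]^S$ be the set of tuples with a repeated label, and define the balanced measure
\begin{equation*}
H_{A,S}:=w_{A,S}\;Q_{[M]\setminus A}\otimes U_{A\setminus S}\otimes W(F_S),
\end{equation*}
where the subscripts on $Q$ and $U$ denote marginals. If all tuples of labels were present, this case would contribute $w_{A,S}Q^A$ to $R$. Its actual contribution is therefore $w_{A,S}Q^A-H_{A,S}$.

Altogether,
\begin{equation}
\label{Completed}
R+\sum_{A,S}H_{A,S}=\tau P+\sum_{A\neq\emptyset}\alpha_AP^A+\sum_A\beta_AQ^A,\qquad0\leq\alpha_A\leq e\tau M^{-|A|},\quad0\leq\beta_A\leq4M^{-|A|}.
\end{equation}

\emph{Supplying the missing tuples.} We claim that, with indices taken modulo $M$,
\begin{equation}
\label{Split}
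\sum_{A,S}H_{A,S}=\nu+\sum_{i=1}^M\eta_i,\qquad\nu\in\mathcal K,\quad\eta_i\text{ is }(i,i+1)\text{-uniform},\quad|\eta_i|\leq\frac6{M^2}.
\end{equation}
If $|S|\leq1$, then $H_{A,S}=0$. If $S\neq A$, then $H_{A,S}\in\mathcal K$, because a coordinate in $A\setminus S$ is independent of the others.

Next let $S=A\neq[M]$ with $|A|\geq2$, and expand $Q$ as in (\ref{Background}). The terms with $N\not\subseteq A$ again give elements of $\mathcal K$. The other terms of $Q$ have total mass
\begin{equation*}
\frac{(1+\sigma)^{|A|}-1}{(1+\sigma)^M-1}\leq\frac{|A|}M,
\end{equation*}
by convexity. The corresponding part of $H_{A,A}$ has mass at most $|A|M^{-|A|-1}$, and is a product measure with respect to $A$ and its complement. Choose $i\in A$ with $i+1\notin A$. This part is then $(i,i+1)$-uniform, and we include it in $\eta_i$.

Finally, if $S=A=[M]$, we apply Lemma \ref{LemHoles} and include the $(1,2)$-uniform part in $\eta_1$. Its mass is at most $M^{-M}=|A|M^{-|A|-1}$. Hence
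\begin{equation*}
|\eta_i|\leq\sum_{A\ni i}|A|M^{-|A|-1}=\frac1{M^2}\sum_{k=0}^{M-1}\binom{M-1}k\frac{k+1}{M^k}\leq\frac1{M^2}\sum_{k\geq0}\frac{k+1}{k!}=\frac{2e}{M^2},
\end{equation*}
which proves (\ref{Split}).

Starting from $R$, we add $\eta_1,\ldots,\eta_M$ in turn by Lemma \ref{LemTwo}, with $Q$ as in (\ref{Background}). Each step increases the square root of the total mass by at most $\sqrt6/M$, so this square root never exceeds $1+\sqrt6$. Step $i$ thus adds $Q^{\{i\}}+Q^{\{i+1\}}$ with a coefficient of at most $(1+\sqrt6)\sqrt6/M\leq9/M$. We then add $\nu$ by Lemma \ref{LemOne}. In view of (\ref{Completed}), we have obtained a compatible measure
\begin{equation}
\label{Final}
\tau P+\sum_{A\neq\emptyset}\alpha_AP^A+\sum_A\beta'_AQ^A,\qquad0\leq\beta'_A\leq22M^{-|A|}.
\end{equation}

\emph{Comparison with the target.} We have $Q^A=z^{-1}\sum_{N'\neq\emptyset}\sigma^{|N'|}P^{A\cup N'}$. The last sum in (\ref{Final}) is therefore a combination of the $P^N$ with $N\neq\emptyset$, in which the coefficient of $P^N$ is at most
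\begin{equation*}
\frac{22}z\sum_{A\cup N'=N}M^{-|A|}\sigma^{|N'|}=\frac{22}z\Big(\frac1M+\sigma+\frac\sigma M\Big)^{|N|}=\frac{22}z\,\omega^{|N|}\leq120\,v^M\omega^{|N|}\leq\frac\tau2\,\omega^{|N|}.
\end{equation*}
Here we used (\ref{zBound}), and then (\ref{Assumption}) and (\ref{tauBound}). Furthermore $M\omega\geq M\ln(1+\omega)\geq\ln660>2e$, so that $\alpha_N\leq e\tau M^{-|N|}\leq\frac\tau2\omega^{|N|}$ for $N\neq\emptyset$. Thus (\ref{Final}) satisfies the criterion (\ref{Goal}).
\end{proof}

\section{\label{SecHyperplanes}Realizing noisy distributions by random hyperplanes}

Independent vetoes often leave a list that is empty or contains several labels. For fixed $M$ and large $D$ this loss can be avoided, since $M-1$ generic hyperplanes in a projective space of dimension $M-1$ meet in exactly one point. We use this to show that (\ref{FinnerBound}) is asymptotically sufficient, including its constant.

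\begin{Proposition}
\label{PropHyperplanes}
Fix $M\geq3$ and $0<\epsilon<1$. If $D$ is sufficiently large and $(1-p)^Mq\leq1-\epsilon$, then $P_p$ is compatible for every balanced distribution $P$ on $[D]^M$.
\end{Proposition}

\begin{proof}
By monotonicity we may assume $v^Mq=1-\epsilon$. All asymptotic notation refers to $D\to\infty$ and is uniform in $P$. Let $s$ be the least prime with $s\geq q$. As labels we take the $K:=(s^M-1)/(s-1)\geq D$ points of the projective space of $\mathbb F_s^M$. The prime number theorem gives $s/q\to1$, and hence $K/D\to1$.

Let $L_n$ carry a uniformly random hyperplane, given by a nonzero linear form $\ell_n$ up to scaling. Call $O_m$ \emph{regular} if the forms $\ell_n$ with $n\neq m$ are linearly independent. A regular observable decodes the unique point at which its forms vanish. Any other observable outputs a fresh uniform letter. Let $R$ be the resulting balanced and compatible distribution, and let $F$ be the set of linearly dependent $M$-tuples of points. Choosing the points one at a time shows that the fraction of dependent tuples satisfies
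\begin{equation*}
|W(F)|\leq\sum_{j=1}^{M-1}\frac{s^j-1}{s^M-1}\leq\frac2s.
\end{equation*}
This fraction is also the probability that the forms are dependent. We distinguish three cases according to their rank.

If the rank is $M$, all observables are regular, and their points are those of the dual basis. Duality is a bijection between independent tuples of hyperplanes and independent tuples of points. Each of the latter therefore occurs with probability $K^{-M}$. The points are pairwise different, so the contribution to $R$ is $U-W(F)$.

If the rank is $M-1$, the hyperplanes have a unique common point, and all regular observables decode it. Invariance under $\mathrm{GL}_M(\mathbb F_s)$ shows that this point is uniform, also when conditioned on the set $N\neq[M]$ of irregular observables. The conditional distribution is thus (\ref{SameLabel}). We have $N=\emptyset$ precisely when $\ell_1,\ldots,\ell_{M-1}$ are independent and $\ell_M$ is a combination of them with no vanishing coefficient. This has probability $(1-o(1))(s-1)^{M-2}/K=(1+o(1))/q$.

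If the rank is smaller, no observable is regular, and the conditional distribution is $U$.

The group $\mathrm{GL}_M(\mathbb F_s)$ acts doubly transitively on the points. By Lemma \ref{LemHoles} we can write $W(F)=\eta+\nu$, where $\eta$ is $(1,2)$-uniform, $\nu\in\mathcal K$, and $|\eta|\leq2/s$. Lemma \ref{LemTwo} with $Q=U$, followed by Lemma \ref{LemOne}, shows that the measure
\begin{equation*}
R+W(F)+2\sqrt{|\eta|}\,U=\tau P+\sum_{N\neq\emptyset}a_NP^N
\end{equation*}
is compatible. Here all multiples of $U=P^{[M]}$ have been collected in the term $N=[M]$, and
\begin{equation*}
\tau=\frac{1+o(1)}q,\qquad a_{[M]}=1+o(1),\qquad0\leq a_N\leq\frac2s\quad(N\neq\emptyset,[M]).
\end{equation*}
Since $\omega\to\infty$, we eventually have $a_N\leq\tau\omega^{|N|}$ for $N\neq\emptyset,[M]$. Since $\tau\omega^M=\tau p^Mv^{-M}\to1/(1-\epsilon)>1$, the same holds for $N=[M]$. The criterion (\ref{Goal}) applies.
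\end{proof}

\section{\label{SecTransition}The transition point of the monotone family}

We can now locate the transition, in terms of the quantities $\lambda^*$ and $\kappa$ defined in (\ref{Parameters}).

\begin{Corollary}
\label{CorUniform}
For all $M\geq3$ and $D\geq2$,
\begin{equation}
\label{TwoSided}
\ln\kappa-\ln\big(4\ln(5000\kappa)\big)\leq\lambda^*\leq\ln\kappa+\ln5000.
\end{equation}
In particular, (\ref{main1}) holds.
\end{Corollary}

\begin{proof}
The upper bound is Proposition \ref{PropVetoes} with $P=\Delta$. Under $\Delta_p$, all observables agree with probability at least $v^M$, and two given ones disagree with probability at most $1-v^2$. If $\Delta_p$ is compatible, Proposition \ref{PropInequality} thus gives
\begin{equation*}
\kappa v^M\leq2(M-1)(1-v^2)\leq4M\ln(1/v).
\end{equation*}
Letting $p$ decrease to $p^*$, we find $\kappa e^{-\lambda^*}\leq4\lambda^*\leq4\ln(5000\kappa)$, which is the lower bound.

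Since $\kappa\geq\ln D$, it follows that $\lambda^*/\ln\kappa\to1$ as $D\to\infty$, uniformly in $M$. With $t:=\ln D/(M-1)$ we have
\begin{equation*}
\ln\kappa=t+\ln\ln D+\ln\frac{1-e^{-t}}t.
\end{equation*}
The last term lies between $-\ln(1+t)$ and $0$. It is therefore $o(t+\ln\ln D)$, uniformly in $t>0$.
\end{proof}

For example, if $D\to\infty$ and $M\geq\ln D$, then $p^*\sim(\ln\ln D)/M$. In this range the lower bound on $p^*$ provided by (\ref{FinnerBound}) is at most $1/M$.

\begin{Corollary}
\label{CorFixed}
For fixed $M\geq3$, the relation (\ref{main2}) holds. Moreover, consider the distributions on $[D]^3$ that are compatible with the triangle and invariant under permutations of the observables and joint permutations of the letters. The supremum of $\Pr(O_1=O_2=O_3)$ over these is $(1-o(1))D^{-1/2}$.
\end{Corollary}

\begin{proof}
The first statement combines (\ref{FinnerBound}) with Proposition \ref{PropHyperplanes}. For the second, $\Delta_p$ has the required symmetries and agreement probability at least $v^3$. Conversely, the symmetries force uniform marginals, so Finner's inequality bounds the agreement probability by $D\cdot D^{-3/2}$.
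\end{proof}

For the triangle, Finner's inequality also holds with quantum sources \cite[Theorem 1]{Renou}. Since classical models are special quantum models, the case $M=3$ of Corollary \ref{CorFixed} is valid for quantum sources as well.

\section{\label{SecComparison}Comparison with semidefinite and entropic tests}

We first recall where the semidefinite test places the transition. We then ask how much could be gained by other tests that use only bipartite marginals, or only entropies.

\subsection{The semidefinite test}

By \cite[Proposition 4]{Kela}, the distribution $\Delta_p$ passes the semidefinite test for $B_M$ if and only if the $M\times M$ matrix with diagonal entries $1$ and off-diagonal entries $v^2$ is a sum of positive semidefinite matrices, each supported on at most $M-1$ indices. This is equivalent to
\begin{equation}
\label{SDP}
1-v^2\geq\frac1{M-1},
\end{equation}
as follows from \cite{Kraft}. For completeness, the sum of the entries of each component is at most $M-1$ times its trace, which gives necessity. For sufficiency, add the $M$ all-ones blocks of size $M-1$ with weight $v^2/(M-2)$, and a nonnegative multiple of the identity.

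The test thus rejects whenever $p\leq1/(2M)$. On the other hand, (\ref{TwoSided}) gives $p^*\leq\ln(5000D)/M$. For a bounded alphabet, no test can therefore improve the noise threshold of the semidefinite test by more than a constant factor, however large $M$ is.

\subsection{Arbitrary tests on bipartite marginals}

Let $p_2$ be the infimum of the $p$ for which some compatible distribution has the same bipartite marginals as $\Delta_p$. This is the transition point of the strongest valid test that uses only those marginals. The next result shows that such tests gain less than a factor of two over (\ref{SDP}).

\begin{Proposition}
For all $M\geq3$ and $D\geq2$,
\begin{equation*}
\frac2M\Big(1+\frac4{\ln D}\Big)^{-1}\leq1-(1-p_2)^2\leq\frac2M.
\end{equation*}
\end{Proposition}

\begin{proof}
The distribution
\begin{equation}
\label{MinHash}
\frac1M\sum_{m=1}^M\Delta^{\{m\}}
\end{equation}
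is compatible by Lemma \ref{LemOne}. (It is the distribution obtained by min-wise hashing \cite{Broder} of the sets of parents.) Its bipartite marginals are those of $\Delta_p$ with $v^2=1-2/M$, which gives the upper bound.

Conversely, take a compatible distribution with the bipartite marginals of $\Delta_p$. Let $a$ be its probability of unanimity, and let $\delta\leq1-v^2$ be the probability that a given pair disagrees. An outcome that is not unanimous has at least $M-1$ disagreeing pairs, so $1-a\leq M\delta/2$. Proposition \ref{PropInequality} and $\kappa\geq\ln D$ give $a\leq2M\delta/\ln D$. Adding these two inequalities proves the lower bound.
\end{proof}

\subsection{Arbitrary linear entropy inequalities}

By a linear entropy inequality we mean an inequality $\sum_{S\subseteq[M]}c_SH(O_S)\geq0$ that holds for all compatible distributions on all finite alphabets, where $H(O_S)$ is the joint Shannon entropy, in bits, of the observables in $S$. This includes the inequalities used in \cite{Kela}, as well as all consequences of non-Shannon inequalities that have this form, whether presently known or not.

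\begin{Proposition}
Fix $M$ and $p<1$. Suppose that $M=3$ and $p\geq0.7$, or that $M\geq4$ and $\omega^2\binom{M-2}2>1$. For all sufficiently large $D$, the distribution $\tilde P^{M:D}_p$ satisfies every linear entropy inequality, although it is not compatible.
\end{Proposition}

\begin{proof}
Incompatibility follows from (\ref{FinnerBound}). It remains to write the entropy vector $S\mapsto H(O_S)$ as a nonnegative combination of entropy vectors of compatible distributions.

For $N\neq[M]$, let $h_N(S)$ be $1$ if $S\not\subseteq N$, and $0$ otherwise. This is the entropy vector of a fair bit copied to the observables outside $N$, with the others constant. That distribution is compatible if $N\neq\emptyset$. By M\"obius inversion, the $h_N$ form a basis of the set functions that vanish at $\emptyset$. (The coordinates are the atoms of Yeung's $I$-measure \cite{Yeung}.)

For $\Delta_p$, conditioning on the random set $N$ of replaced coordinates changes each entropy by at most $M$ bits. Given $N$, the entropy of $O_S$ is $\big(|S\cap N|+h_N(S)\big)\log_2D$, where $h_{[M]}:=0$. The coefficient of $h_N$ in the entropy vector of $\Delta_p$ is consequently
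\begin{equation}
\label{Atoms}
\big(v^M\omega^{|N|}+p\,\delta_{|N|,M-1}\big)\log_2D+O(1).
\end{equation}
We shall subtract a positive multiple of a compatible entropy vector, chosen to cancel the coefficient of $h_\emptyset$. It suffices that all other coefficients remain nonnegative.

For $M\geq4$, evaluate a uniformly random polynomial of degree at most two at $M$ different elements of a finite field. This distribution is $(1,2)$-uniform, and hence compatible by Lemma \ref{LemTwo} with $\mu=0$. Its entropy vector is proportional to
\begin{equation*}
\min(|S|,3)=\binom{M-2}2h_\emptyset(S)-(M-3)\sum_{|N|=1}h_N(S)+\sum_{|N|=2}h_N(S).
\end{equation*}
Apart from $h_\emptyset$, the subtraction lowers only the coefficients with $|N|=2$. These become $v^M\big(\omega^2-\binom{M-2}2^{-1}\big)\log_2D+O(1)$, which is positive for large $D$.

For $M=3$, use the binary version of (\ref{MinHash}). Its entropies for one, two and three variables are $1$, $\frac13+\log_23$ and $2+\frac12\log_23$. The coefficients for $|N|=0,1,2$ are therefore
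\begin{equation*}
4-\tfrac52\log_23>0.037,\qquad\tfrac32\log_23-\tfrac73<0.045,\qquad\tfrac53-\tfrac12\log_23<0.875.
\end{equation*}
The ratios of the last two to the first are below $2$ and $24$. In (\ref{Atoms}) the corresponding ratios tend to $\omega\geq7/3$ and $\omega^2+p/v^3>31$. The remaining coefficients are again positive for large $D$.
\end{proof}

\section{\label{SecOutlook}Summary and outlook}

We have determined, to leading order for large alphabets and uniformly in the number of observables, the noise level at which perfect correlations cease to certify a common ancestor. No distribution with uniform marginals does better to this order. On the family $\tilde P^{M:D}_p$, the semidefinite test is within a constant factor of the truth for bounded alphabets. When $D\to\infty$ and $M\geq\ln D$, the true threshold exceeds its threshold by a factor asymptotic to $2\ln\ln D$. When $M$ is fixed, the true threshold tends to $1$, while tests based on bipartite marginals or linear entropy inequalities stop at a constant below $1$.

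Several questions remain. The two sides of (\ref{TwoSided}) differ by a term of order $\ln\ln\kappa$, and we have not determined the second-order behavior of $\lambda^*$ when $M$ grows with $D$. Our constants are too crude to say anything new about very small cases, such as $M=3$ and $D=4$. It would also be natural to treat latent variables with at most $d<M-1$ children. The necessary conditions above still apply there, but the flags of section \ref{SecMixing} are no longer visible to enough observables. Finally, the certification of common causes beyond classical models has recently been studied in \cite{Centeno}. The proof of Proposition \ref{PropInequality} conditions on the latent variables, and we do not know whether (\ref{Unanimity}), and with it the term $\ln\ln D$, survives for quantum sources.

\end{document}
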